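\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,setspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\PN}{\mathbb P_N}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}

\title{\textbf{Differencing Out the Network:\\ Instrumental Variables for Spillovers along\\ Unobserved, Endogenous Links}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing
\maketitle

\begin{abstract}
\noindent Network-adaptive instruments require the network to be a parametric function of observed distances. We remove this requirement. In our spatial autoregressive (SAR) model with endogenous covariates, the network may be unobserved, random, directed, weighted, and arbitrarily dependent on the disturbances. From outcomes and continuous exogenous variables we build moment conditions that hold for every realization of the network. We then find the identified set. Observing each network once identifies the same coefficients as rerunning the experiment on it without limit. Up to the scale of the weights, identification can fail only if a resolvent of the network has a constant diagonal. When links lie in known neighborhoods of bounded size and a tail condition holds, we obtain $\sqrt N$ estimation and feasible inference from a single network. The tail condition is sharp in a Gaussian design: the efficient information is nonsingular when a noise-to-signal ratio is below one, and zero when it is above one.
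\end{abstract}

\newpage
\section{Introduction}

Spillovers can pass through the outcomes of peers or through their covariates, and only the first channel creates a multiplier. The usual way to separate the two is to use the network \citep{Manski1993,BDF2009}. Two obstacles often occur together. Links are not recorded, and they are chosen on the basis of unobservables that also determine outcomes.

Consider a subsidy of random size that shifts investment by firms. The researcher knows which firms are close enough to learn from one another, but not which of them actually do. More productive firms may have more and stronger links, and each firm is seen once. The question is whether the two channels can be separated from such data.

Earlier work on unknown networks follows two routes. The first models the weights. \citet{PSB2002} and \citet{GQZ2026} take them to be unknown functions of distance, while \citet{Souza2014} and \citet{BH2020} use a model or an estimate of the distribution of links. Our starting point is \citet{NiuXu2026}, who allow endogenous covariates and endogenous distances. Their network-adaptive instrumental variables (NIV) apply powers of a candidate network to recentered instruments \citep[see also][]{BorusyakHull2023}. Validity rests on information equivalence: the true network contains no information beyond the observed distances. The second route leaves the weights free and uses a mean reduced form. \citet{DRS2025} recover one fixed network from a long panel. \citet{LQT2023} use many small groups, with row-normalized weights and additional identifying restrictions. For a short panel, \citet{BootJuodis2026} test whether any peer effect is present, without separating the channels. For a misspecified network, \citet{Hoshino2026} reduces bias and estimates a pseudo-true value. Finally, a random network is a case of simultaneous equations with random coefficients. \citet{Masten2018} shows that the joint law of such coefficients is not identified, and identifies marginal laws in two-equation and linear-in-means systems.

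This paper treats the whole network as a fixed effect and differences it out. We assume no kernel, no model of link formation, and no restriction on the dependence between links and disturbances. One covariate suffices. Theorem~\ref{thm:id} gives the identified set in closed form and shows that it equals the set available to a researcher who knows the reduced form of every realized network. Theorem~\ref{thm:est} gives a $\sqrt N$-consistent, asymptotically normal estimator from one cross-section of one large network. Theorem~\ref{thm:threshold} locates, in a Gaussian design, the exact noise level beyond which regular $\sqrt N$ estimation is impossible. In exchange we ask more of the instruments than Niu and Xu do. They must be continuous, independent of the unobservables rather than mean independent, and enter the first stage linearly, although with random coefficients.

The construction combines inverse-density weighting of a special regressor \citep{Lewbel2000} with a change of variables in a simultaneous system, as in \citet{Matzkin2008}. The outcome is an explicit case of functional differencing \citep{Bonhomme2012}. Our treatment of small supports by analytic continuation follows \citet{BeranMillar1994} and \citet{Masten2018}. The fractional linear maps that describe the identified set also underlie the cross-ratio argument of Niu and Xu.

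Section~\ref{sec:model} states the model and Section~\ref{sec:iv} builds the instruments. Section~\ref{sec:id} treats identification, and Section~\ref{sec:est} treats estimation and inference. Section~\ref{sec:gauss} derives the threshold, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{app}.

\section{Model Setup}\label{sec:model}

We observe outcomes $y\in\RR^N$, covariates $X\in\RR^{N\times k}$, and instruments $Z\in\RR^{N\times k}$. Distances and other observed characteristics are held fixed throughout. The outcomes solve
\begin{equation}\label{eq:sar}
 y=\rho Gy+X\beta_1+GX\beta_2+e,
\end{equation}
where $G$ is an unobserved random matrix with zero diagonal. The disturbance $e$ is unrestricted. It absorbs the group effects and the disturbance spillovers in the model of \citet{NiuXu2026}.

Let $c=\beta_2+\rho\beta_1$. If $c=0$, the covariates have no spillovers in the reduced form. We exclude this case and order the covariates so that $c_1\neq0$. Multiplying $G$ by a constant and dividing $(\rho,\beta_2)$ by it leaves \eqref{eq:sar} unchanged, so we work with
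\[
 A=c_1G,\qquad \beta=\beta_1,\qquad \lambda=\rho/c_1,\qquad \gamma=c/c_1=(1,\gamma_2,\dots,\gamma_k)^\top .
\]
The parameter is $\eta=(\beta,\lambda,\gamma_2,\dots,\gamma_k)\in\RR^{2k}$, with true value $\eta_0$. Given the scale $c_1$, it determines $\rho=c_1\lambda$ and $\beta_2=c_1(\gamma-\lambda\beta)$. We recover $c_1$ below under either usual convention for $G$. Define
\[
 r(\eta)=y-X\beta,\qquad w(\eta)=X\gamma+\lambda r(\eta).
\]
Then \eqref{eq:sar} is equivalent to
\begin{equation}\label{eq:model}
 r(\eta_0)=A\,w(\eta_0)+e .
\end{equation}

\begin{assumption}[Structure]\label{as:structure}\leavevmode
\begin{enumerate}[(i)]
\item $A$ has zero diagonal, $\Pr(A\ne0)>0$, and $A$ and $(I-\lambda_0A)^{-1}$ are bounded.
\item $\operatorname{vec}X=\Lambda\operatorname{vec}Z+v$, where the random matrix $\Lambda$ and its inverse are bounded.
\item $Z$ is independent of $\xi=(A,e,\Lambda,v)$, and its support has nonempty interior.
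\end{enumerate}
\end{assumption}

Bounded means almost surely bounded by some unknown constant. The components of $\xi$ may depend on one another in any way, and $e$ and $v$ need not have moments. The first stage may be heterogeneous and may have spillovers of its own.

\section{Instruments That Difference Out the Network}\label{sec:iv}

Moments that are linear in $y$, including the NIV moments, do not suffice here. Let $k=1$ and $X=Z$, let $e$ be integrable, and let the law of $A$ be invariant to relabeling the units. The slope of $\EE[y\mid Z]$ is $\beta_0I+\EE[A(I-\lambda_0A)^{-1}]$. This matrix has a constant diagonal, so it is also the slope in a model with $\lambda=0$.

We use instruments that depend on the outcomes. Let $t(\eta)$ be the $N\times k$ matrix obtained from $X$ by replacing its first column with $w(\eta)$. Given $\xi$, both $t(\eta)$ and $r(\eta)$ are affine in $Z$. Call $\eta$ \emph{invertible} at $\xi$ if $Z\mapsto t(\eta)$ is one-to-one. In that case let $J(\eta)>0$ be the reciprocal of the absolute determinant of this map, and write
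\begin{equation}\label{eq:a}
 r_i(\eta)=\sum_{j=1}^N\sum_{l=1}^k a^l_{ij}(\eta)\,t_{jl}(\eta)+a_i^0(\eta).
\end{equation}
The coefficients depend on $\xi$ but not on $Z$. The true value is always invertible, because $X\gamma_0=(I-\lambda_0A)w(\eta_0)-\lambda_0e$. By \eqref{eq:model}, $a^1(\eta_0)=A$ and $a^l(\eta_0)=0$ for $l\ge2$.

Let $\varphi$ be a smooth probability density on $\RR^{N\times k}$ with compact support, and put $D_{jl}=-\partial/\partial t_{jl}$.

\begin{proposition}[Validity for every network]\label{prop:valid}
Suppose that Assumption~\ref{as:structure} holds and $Z$ has a positive density $f$. If $\eta$ is invertible at $\xi$, then, with all quantities evaluated at $\eta$,
\begin{equation}\label{eq:perm}
 \EE\left[r_{i_1}\cdots r_{i_p}\,
 \frac{(D_{j_1l_1}\cdots D_{j_pl_p}\varphi)(t)}{f(Z)}\,\middle|\,\xi\right]
 =J\sum_{\sigma}\prod_{m=1}^p a^{l_m}_{i_{\sigma(m)}j_m},
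\end{equation}
where $\sigma$ runs over the permutations of $\{1,\dots,p\}$. In particular,
\[
 \EE\left[r_i(\eta_0)\,\frac{(D_{i1}\varphi)(t(\eta_0))}{f(Z)}\,\middle|\,\xi\right]=JA_{ii}=0 .
\]
\end{proposition}

The weight $1/f$ gives $Z$ a flat distribution, and an invertible affine image of a flat distribution is flat. After weighting, the endogenous index $w$ is therefore as good as randomly assigned, whatever the network. The last display says that, holding the indices of others fixed, a unit's own index does not move its residual.

\section{Identification}\label{sec:id}

In this section $N$ is fixed. The identified set consists of all $\eta$ that, with some law of $\xi$ satisfying Assumption~\ref{as:structure} at $\eta$, generate the true law of $(y,X,Z)$. The support of $Z$ may be bounded.

\subsection{The identified set}

As a benchmark, consider a researcher who holds $\xi$ fixed and reruns the experiment at every value of $Z$. She learns the reduced form of each realized network, as she would from a long panel on it. We say that $\eta$ \emph{fits network by network} if there are functions $A_\eta$ and $e_\eta$ of $\xi$, with $A_\eta$ bounded and zero on the diagonal, such that almost surely
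\[
 r(\eta)=A_\eta\,w(\eta)+e_\eta\qquad\text{for every value of }Z\text{ in }\RR^{N\times k}.
\]
These are the values that she cannot rule out.

Define the \emph{reflection set}
\[
 \mathcal R=\bigl\{(s,\kappa)\in\RR^2:\ (sI-A)^{-1}\text{ exists and is bounded, and }
 [(sI-A)^{-1}]_{ii}=\kappa\text{ a.s.\ for all }i\bigr\}.
\]
For any $(s,\kappa)$, put $d=\kappa+\lambda_0(1-\kappa s)$. If $d\ne0$, let $\eta(s,\kappa)$ be the parameter with
\begin{equation}\label{eq:false}
 \beta=\beta_0+\frac{\kappa s-1}{d}\,\gamma_0,\qquad
 \lambda=d(\lambda_0s-1),\qquad \gamma=\gamma_0 .
\end{equation}

\begin{theorem}[Sharp identification without links]\label{thm:id}
Under Assumption~\ref{as:structure}, the following sets are equal:
\begin{enumerate}[(i)]
\item the identified set;
\item the set of $\eta$ that fit network by network;
\item $\{\eta_0\}\cup\{\eta(s,\kappa):(s,\kappa)\in\mathcal R,\ d\ne0\}$.
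\end{enumerate}
The points listed in (iii) are distinct. Thus $\eta_0$ is identified if and only if $\mathcal R$ has no element with $d\neq0$.
\end{theorem}

The equality of (i) and (ii) does not go through the joint law of the reduced-form matrix. The proof recovers the law of each row and each column of $a^l(\eta)$, reweighted by the unknown factor $J(\eta)$. Since this factor is positive, it does not affect whether a coefficient vanishes almost surely.

\subsection{Point identification and scale}

\begin{corollary}[Primitive conditions]\label{cor:id}
Suppose Assumption~\ref{as:structure} holds.
\begin{enumerate}[(i)]
\item The identified set is infinite if and only if, for every $m$, $(A^m)_{ii}$ is almost surely a constant that does not depend on $i$.
\item $\eta_0$ is identified if the support of $A$ contains a network in which some unit has no peers, and a network in which two units have each other as their only peer.
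\item $\eta_0$ is identified if $N\ge3$ and the support of $A$ contains a nonempty open subset of the zero-diagonal matrices, or of the symmetric zero-diagonal matrices.
\item If $\eta_0$ is identified, then so is $(\rho,\beta_1,\beta_2)$ under either of two conventions: $G$ is binary, or $G$ is nonnegative with row sums in $\{0,1\}$.
\end{enumerate}
\end{corollary}

Here $j$ is a peer of $i$ if $A_{ij}\ne0$. Part (i) is the reflection problem for unobserved networks. It occurs when every unit has the same total weight of closed walks of each length, as in acyclic networks and in complete groups with a fixed common weight. Part (ii) covers every model of binary link formation that gives each configuration positive probability, with or without row normalization, however strongly links depend on $e$.

\section{Estimation}\label{sec:est}

We now observe one network with $N\to\infty$. We condition on all unobservables, treating them as nonrandom arrays that may change with $N$. Only $Z$ is random.

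\begin{assumption}[Neighborhoods and design]\label{as:design}
Equation~\eqref{eq:model} holds, and the following bounds are uniform in $N$.
\begin{enumerate}[(i)]
\item Each unit has a known neighborhood $B_i\ni i$ with $|B_i|\le\Delta$, and $j\in B_i$ if and only if $i\in B_j$. Also $A_{ij}=0$ unless $j\in B_i\setminus\{i\}$.
\item The absolute row and column sums of $A$ are bounded, and those of $\lambda_0A$ are at most $\tau\in(0,1)$.
\item $x_i=\Gamma_iz_i+v_i$, with $\Gamma_i$ and $\Gamma_i^{-1}$ bounded. The $z_i$ are i.i.d.\ with a known positive log-concave density on $\RR^k$.
\end{enumerate}
\end{assumption}

The neighborhoods may be groups, or overlapping balls in observed distance. They say only which links are possible. Known unit-specific locations and scales of the instruments can be absorbed into $(\Gamma_i,v_i)$.

\subsection{Estimation and asymptotic results}

The instruments need only be reweighted within a neighborhood. Write $B=B_i$, let $B'$ be its complement, and put $K=A_{BB'}(I-\lambda_0A_{B'B'})^{-1}$. Solving out the units in $B'$ gives
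\begin{equation}\label{eq:local}
\begin{gathered}
 r_B(\eta_0)=A^{(i)}w_B(\eta_0)+e^{(i)},\\
 A^{(i)}=A_{BB}+\lambda_0KA_{B'B},\qquad
 e^{(i)}=e_B+K(X_{B'}\gamma_0+\lambda_0e_{B'}).
\end{gathered}
\end{equation}
The vector $\xi_i=(A^{(i)},e^{(i)},\Gamma_B,v_B)$ is independent of $Z_B$. Row $i$ and column $i$ of $A^{(i)}$ agree with those of $A$, and $(I-\lambda_0A^{(i)})^{-1}$ is the $BB$ block of $(I-\lambda_0A)^{-1}$. Identity~\eqref{eq:perm} does not use the zero diagonal, so it applies to \eqref{eq:local}. In this section $a^l$ and $J$ refer to this local system.

Fix a density $\varphi$ for each neighborhood size. Let $f_B$ be the density of $Z_B$ evaluated at $Z_B$, and evaluate derivatives of $\varphi$ at $t_B(\eta)$. With sums over $j\in B$, define the $2k$-vector $\psi_i(\eta)$ by
\begin{align*}
 \psi_{i,l}&=f_B^{-1}\,r_i\,D_{il}\varphi, && l=1,\dots,k,\\
 \psi_{i,k+1}&=f_B^{-1}\,r_i^2\sum_{j\ne i}r_j\,D_{i1}^2D_{j1}\varphi,\\
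 \psi_{i,k+l}&=f_B^{-1}\,r_i^2\sum_{j\ne i}D_{j1}D_{jl}\varphi, && l=2,\dots,k.
\end{align*}
To select the right root of these moments we use two more functions,
\begin{align*}
 g_i(\eta)&=f_B^{-1}\,r_i^2\Bigl(D_{i1}^2+\sum_{j}\sum_{l\ge2}D_{jl}^2\Bigr)\varphi,\\
 h_i(\eta)&=f_B^{-1}\,(1+\|(y_B,X_B)\|)^4\exp\{-\|t_B(\eta)\|^3\}.
\end{align*}
At an invertible $\eta$, \eqref{eq:perm} gives
\begin{equation}\label{eq:means}
\begin{aligned}
 \EE[\psi_{i,l}\mid\xi_i]&=Ja^l_{ii},\\
 \EE[\psi_{i,k+1}\mid\xi_i]&=Ja^1_{ii}\sum_{j\ne i}\bigl(2a^1_{ii}a^1_{jj}+4a^1_{ij}a^1_{ji}\bigr),\\
 \EE[\psi_{i,k+l}\mid\xi_i]&=2J\sum_{j\ne i}a^1_{ij}a^l_{ij}\qquad(l\ge2),\\
 \EE[g_i\mid\xi_i]&=2J\Bigl\{(a^1_{ii})^2+\sum_j\sum_{l\ge2}(a^l_{ij})^2\Bigr\}.
\end{aligned}
\end{equation}
All four vanish at $\eta_0$. The last is a sum of squares, so violations at different networks cannot cancel.

Let $\PN$ denote the average over $i$, and let $\mathcal H$ be any compact set with $\eta_0$ in its interior. Define the pilot estimator
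\[
 \tilde\eta\in\arg\min_{\eta\in\mathcal H}\ \bigl\{|\PN g(\eta)|+N^{-1/4}\,\PN h(\eta)^2\bigr\}.
\]
The penalty rules out values that are not invertible. Our estimator $\hat\eta$ is the zero of $\PN\psi$ in $\mathcal H$ closest to $\tilde\eta$, or $\tilde\eta$ itself if there is no zero.

\begin{assumption}[Limiting variation]\label{as:limit}
List $i$ first in $B_i$. The law of $\xi_i$, averaged over $i$, converges weakly. In the limit, write $A_*$ for the matrix and $o$ for the first unit.
\begin{enumerate}[(i)]
\item $(A_*^2)_{oo}$ is not almost surely constant.
\item There is no $(s,\kappa)$ such that, almost surely, $sI-A_*$ is invertible and $[(sI-A_*)^{-1}]_{oo}=\kappa$.
\item $\var\{\sqrt N\,\PN\psi(\eta_0)\}$ converges to a matrix $\Omega$.
\end{enumerate}
\end{assumption}

Part (i) is the counterpart of the condition on the diagonal of the squared network in \citet{DRS2025}. Part (ii) excludes reflections in the local system. Both hold, for example, if a nonvanishing fraction of units have no peers, and a nonvanishing fraction belong to pairs as in Corollary~\ref{cor:id}(ii) with weights bounded away from zero. The researcher need not know who these units are.

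\begin{assumption}[Tails]\label{as:tail}
For some $\nu\in(0,1]$ and some closed ball $U$ around $\eta_0$, the averages $N^{-1}\sum_i\EE\sup_{\eta\in U}h_i(\eta)^{2+\nu}$ are bounded.
\end{assumption}

An experimenter can meet this condition by the choice of design. Let $\iota_j$ denote the $j$th coordinate vector, and put $\chi=\sup_{N,j,l}\|\Gamma_j^{-1}\iota_1\|_1\|\Gamma_l^\top\gamma_0\|_\infty$.

\begin{proposition}[A design that satisfies the tail condition]\label{prop:tail}
Suppose that Assumption~\ref{as:design} holds, the entries of $Z$ are independent standard Laplace variables, and $\PN\exp\{\theta(|e_i|+\|v_i\|)\}$ is bounded for every $\theta>0$. If the neighborhoods partition the units, or if $\chi\tau<1$, then Assumption~\ref{as:tail} holds.
\end{proposition}

Gaussian disturbances of any variance are allowed. With one covariate and a common first-stage slope, $\chi=1$, so $\chi\tau<1$ is automatic.

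Let $P$ be the law of the local data $(y_B,X_B,Z_B)$ when $\xi_i$ has its limiting law. We also write $P$ for expectation under this law.

\begin{theorem}[Estimation from one unobserved network]\label{thm:est}
Under Assumptions~\ref{as:design}--\ref{as:tail}, $\tilde\eta\to_p\eta_0$, the matrix $\Psi=P\,\partial_\eta\psi(\eta_0)$ is nonsingular, and
\[
 \sqrt N(\hat\eta-\eta_0)=-\Psi^{-1}\sqrt N\,\PN\psi(\eta_0)+o_p(1)
 \ \Rightarrow\ \mathcal N(0,V),\qquad V=\Psi^{-1}\Omega\Psi^{-\top}.
\]
\end{theorem}

\subsection{Feasible inference and hypothesis testing}

Let $\ell_{ij}$ be path distance in the known graph that joins $i$ to the other members of $B_i$. As in network HAC estimation \citep{KMS2021}, put
\[
 \hat\Omega=\frac1N\sum_{\ell_{ij}\le b_N}\psi_i(\hat\eta)\psi_j(\hat\eta)^\top,\qquad
 \hat\Psi=\PN\partial_\eta\psi(\hat\eta),\qquad
 \hat V=\hat\Psi^{-1}\hat\Omega\hat\Psi^{-\top}.
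\]
To estimate the scale $c_1$, append one of the moments
\begin{equation}\label{eq:scale}
 f_B^{-1}\sum_{j\ne i}\bigl(\tfrac12r_i^2D_{j1}^2-c_1r_iD_{j1}\bigr)\varphi
 \qquad\text{or}\qquad
 f_B^{-1}\bigl(\tfrac12r_i^2D_+^2-c_1r_iD_+\bigr)\varphi,
\end{equation}
where $D_+=\sum_{j\ne i}D_{j1}$. The first is for binary $G$ and the second for row-normalized $G$. Let $\hat c_1$ set the sample average to zero at $\hat\eta$.

\begin{proposition}[Feasible inference]\label{prop:hac}
Under Assumptions~\ref{as:design}--\ref{as:tail}, if $b_N\to\infty$ and $b_N=o(\log N)$, then $\hat V\to_pV$. Suppose also that a convention in Corollary~\ref{cor:id}(iv) holds and that Assumption~\ref{as:limit}(iii) holds for the enlarged moment vector. Then asymptotic normality and consistent variance estimation extend to $(\hat\eta,\hat c_1)$, and hence to the implied estimator of $(\rho,\beta_1,\beta_2)$.
\end{proposition}

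Wald tests and intervals are therefore valid for any coefficient with positive asymptotic variance. In particular, the test of $\lambda=0$ is a test for endogenous effects that allows contextual effects and uses no link data.

\section{A Sharp Threshold in a Gaussian Design}\label{sec:gauss}

Inverse-density weighting can lead to irregular identification \citep{Chamberlain1986,KhanTamer2010}. One may therefore ask whether a better method would dispense with Assumption~\ref{as:tail}. In the following design none does.

The data are i.i.d.\ groups of size $n\ge3$, with $k=1$ and $X=Z\sim\mathcal N(0,I_n)$. The researcher leaves the law of $(A,e)$ unrestricted, subject to Assumption~\ref{as:structure}. In truth, $e\sim\mathcal N(0,\sigma_e^2I_n)$ with $\sigma_e>0$, independently of $A$. The matrix $A$ has a density that is positive on $\mathcal A$ and zero elsewhere. Here $\mathcal A$ is a bounded, convex, open set of zero-diagonal matrices that satisfy Assumption~\ref{as:design}(ii), and its closure contains $0$. Independent weights that are uniform on a short interval $(0,\bar a)$ are an example. Define the noise-to-signal ratio
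\[
 \sigma=|\lambda_0|\sigma_e=\frac{|\rho|\,\sigma_e}{|\beta_2+\rho\beta_1|}.
\]

\begin{theorem}[Threshold for $\sqrt N$ estimation]\label{thm:threshold}
In this design $\eta_0$ is identified for every $\sigma$.
\begin{enumerate}[(i)]
\item If $\sigma<1$, Assumptions~\ref{as:design}--\ref{as:tail} hold for almost every realization of the unobservables, and the semiparametric efficient information for $\eta$ is nonsingular.
\item If $\sigma>1$, the efficient information for $\eta$ is the zero matrix.
\end{enumerate}
\end{theorem}

A parameter with zero information has no regular $\sqrt N$-consistent estimator \citep{Chamberlain1986}. Above the threshold this applies even to the direct effect $\beta$. So, apart from the boundary $\sigma=1$, the estimator of Section~\ref{sec:est} attains the parametric rate in this design whenever any regular estimator can.

\section{Conclusion}\label{sec:concl}

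With continuous instruments, the network in a SAR model can be eliminated like a fixed effect. A cross-section then identifies the same coefficients as unlimited replication on each network, and a single large network with bounded neighborhoods supports $\sqrt N$ inference under a tail condition. The results have limits. Links must not respond to the instruments. Estimation uses a known instrument density, and the variance can grow exponentially with the neighborhood size, so the method is best suited to small sets of potential peers. We have not studied finite-sample performance, the efficient choice of $\varphi$, or discrete instruments.

\appendix
\section{Proofs}\label{app}

Throughout, $C$ denotes a constant that may change from line to line. With $S=(I-\lambda_0A)^{-1}$ and $T=AS$, the reduced form of \eqref{eq:model} is
\begin{equation}\label{eq:rf}
 w(\eta_0)=S(X\gamma_0+\lambda_0e),\qquad r(\eta_0)=TX\gamma_0+Se .
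\end{equation}

\subsection{Validity and identification}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
Given $\xi$, the factor $1/f$ cancels the density of $Z$. Changing variables from $Z$ to $t$ turns the left side of \eqref{eq:perm} into
\[
 J\int r_{i_1}(t)\cdots r_{i_p}(t)\,(D_{j_1l_1}\cdots D_{j_pl_p}\varphi)(t)\,dt,
\]
where $r_i(t)$ is the affine function \eqref{eq:a}. Integrate by parts $p$ times. The resulting derivative of the product of $p$ affine functions is the constant sum in \eqref{eq:perm}, and $\int\varphi=1$.
\end{proof}

The next lemma applies both to the full system and to \eqref{eq:local}.

\begin{lemma}\label{lem:alg}
Let \eqref{eq:model} hold with $I-\lambda_0A$ invertible and $X$ an invertible affine function of $Z$. Suppose that, for some $i$, $A_{ii}=0$ almost surely and row $i$ of $A$ is nonzero with positive probability.
\begin{enumerate}[(i)]
\item If $d\ne0$, then $\eta(s,\kappa)$ is invertible exactly when $sI-A$ is. In that case $a^l=0$ for $l\ge2$, and
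\begin{equation}\label{eq:mobius}
 a^1=d^{-2}\{(sI-A)^{-1}-\kappa I\}.
\end{equation}
The points $\eta(s,\kappa)$ are distinct and differ from $\eta_0$.
\item Suppose that, almost surely, $\eta$ is invertible, $a^1_{ii}(\eta)=0$, and $a^l_{ij}(\eta)=0$ for all $j$ and all $l\ge2$. Then $\eta=\eta_0$, or $\eta=\eta(s,\kappa)$ for some $(s,\kappa)$ with $d\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop terms that do not vary with $X$, and write $w_0=w(\eta_0)$. First consider any $\eta$ with $\gamma=\gamma_0$ and $\beta=\beta_0+\theta\gamma_0$. Put
\[
 p=1+\theta\lambda_0,\qquad s_1=1-\lambda\theta,\qquad s_2=\lambda_0-\lambda p .
\]
These satisfy $ps_1-\theta s_2=1$ and $\lambda=\lambda_0s_1-s_2$. Since $X\gamma_0=(I-\lambda_0A)w_0$,
\begin{equation}\label{eq:lin}
 r(\eta)=(pA-\theta I)w_0,\qquad w(\eta)=(s_1I-s_2A)w_0 .
\end{equation}
So $\eta$ is invertible exactly when $s_1I-s_2A$ is. In that case $a^l=0$ for $l\ge2$, and $a^1=(pA-\theta I)(s_1I-s_2A)^{-1}$.

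If $s_2\ne0$, set $s=s_1/s_2$ and $\kappa=ps_2$. The identities above give $\theta=(\kappa s-1)/s_2$, then $s_2=\kappa+\lambda_0(1-\kappa s)=d$, and then $\lambda=d(\lambda_0s-1)$. Thus $\eta=\eta(s,\kappa)$. Conversely, substituting \eqref{eq:false} gives $p=\kappa/d$, $s_1=sd$, and $s_2=d$, and \eqref{eq:mobius} follows. The pair $(s,\kappa)$ is determined by $\eta$, and $s_2=0$ at $\eta_0$. This proves (i).

For (ii), let $a^\top$ be row $i$ of $a^1(\eta)$, and put $u=\iota_i-\lambda a$. The hypothesis is $r_i(\eta)=a^\top w(\eta)$, that is, $u^\top r(\eta)=a^\top X\gamma$. By \eqref{eq:rf}, $r(\eta)=TX\gamma_0-X(\beta-\beta_0)$. Since $X$ is arbitrary,
\begin{equation}\label{eq:rankone}
 (T^\top u)\gamma_0^\top=u(\beta-\beta_0)^\top+a\gamma^\top .
\end{equation}
Multiply on the right by any $b\perp\gamma_0$. As $u_i=1$ and $a_i=0$, coordinate $i$ gives $(\beta-\beta_0)^\top b=0$. Hence $\beta=\beta_0+\theta\gamma_0$ for some $\theta$, and $(\gamma^\top b)a=0$.

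If $a=0$ almost surely, \eqref{eq:rankone} gives $\iota_i^\top A=\theta\iota_i^\top(I-\lambda_0A)$. Coordinate $i$ forces $\theta=0$, so row $i$ of $A$ vanishes almost surely, a contradiction. Therefore $\gamma^\top b=0$ for every $b\perp\gamma_0$. Both $\gamma$ and $\gamma_0$ have first entry one, so $\gamma=\gamma_0$, and \eqref{eq:lin} applies. If $s_2\ne0$ we are done. If $s_2=0$, then $0=a^1_{ii}=-\theta/s_1$, so $\theta=0$, $p=1$, and $\lambda=\lambda_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
\emph{(i) is contained in (ii).} Let $\eta$ and a law of $\xi'$ generate the true law of the data. Primes refer to this second structure.

Under either structure, the value of $(y,X)$ at $Z=z$ is a random affine function of $z$ with bounded slope. At any fixed argument, its characteristic function is therefore an entire function of $z$. By independence, the two characteristic functions agree for almost every $z$ under the law of $Z$. By continuity they agree on the support of $Z$, which contains an open set. So they agree for all $z$. Consequently the measure
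\[
 \mu(\cdot)=\int\Pr\{(t(\eta),r(\eta))\in\cdot\ \text{ at }Z=z\}\,dz
\]
is the same under both structures.

Under the primed structure $\eta$ is invertible and $J'$ is bounded, so $\mu\{\|t\|\le R\}<\infty$ for every $R$. Under the true structure write $t(\eta)=Mz+m$. If $M$ is singular and $\|m\|<R$, the set $\{z:\|Mz+m\|\le R\}$ has infinite Lebesgue measure. Hence $\eta$ is almost surely invertible under the true structure as well, and $\EE J=\EE J'<\infty$.

Write \eqref{eq:a} as $r=Lt+a^0$. For bounded continuous $F$ and compactly supported continuous $\phi$, a change of variables gives
\[
 \int\phi(t)F(r)\,d\mu=\int\phi(t)\,\EE[JF(Lt+a^0)]\,dt ,
\]
and likewise with primes. The expectations are continuous in $t$, so they agree for every $t$. Replace $t$ by $Rt$ and $F$ by $F(\cdot/R)$, and let $R\to\infty$. Dominated convergence yields
\begin{equation}\label{eq:tilt}
 \EE[JF(Lt)]=\EE[J'F(L't)]\qquad\text{for all $t$ and all bounded continuous $F$}.
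\end{equation}
Since $J$ and $J'$ are positive, the laws of $Lt$ and $L't$ have the same null sets. Take $t$ to be the matrix with a single one in position $(j,l)$. Then $Lt$ is column $j$ of $a^l(\eta)$. The vector $L't$ is column $j$ of $A'$ if $l=1$, and zero otherwise. Hence, almost surely, $a^l(\eta)=0$ for $l\ge2$, and $a^1(\eta)$ is bounded with zero diagonal. So $\eta$ fits network by network.

\emph{(ii) is contained in (i).} If $\eta$ fits, then
\begin{equation}\label{eq:fit}
 (I-\lambda A_\eta)w(\eta)=X\gamma+\lambda e_\eta\qquad\text{for all }X .
\end{equation}
The slope of $w(\eta)$ in the first column of $X$ is bounded, and by \eqref{eq:fit} it is the inverse of $I-\lambda A_\eta$. Also $A_\eta$ is not almost surely zero. Otherwise $T$ would be a multiple of $I$, and so would $A$, which forces $A=0$. Thus $\eta$ and $\xi'=(A_\eta,e_\eta,\Lambda,v)$ satisfy Assumption~\ref{as:structure}, and they generate the same $(y,X,Z)$.

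\emph{(ii) equals (iii).} If $\eta$ fits, \eqref{eq:fit} recovers $X$ from $t(\eta)$. So $\eta$ is invertible, with $a^1=A_\eta$ and $a^l=0$ for $l\ge2$. By Lemma~\ref{lem:alg}(ii), $\eta$ is $\eta_0$ or some $\eta(s,\kappa)$. By Lemma~\ref{lem:alg}(i), $\eta(s,\kappa)$ fits exactly when $(s,\kappa)\in\mathcal R$, and these points are distinct.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:id}]
If $(s,\kappa)\in\mathcal R$, boundedness of the inverse implies that $[(sI-A)^{-1}]_{ii}=\kappa$ at every matrix in the support of $A$.

(i) For large $s$, $[(sI-A)^{-1}]_{ii}=\sum_{m\ge0}(A^m)_{ii}s^{-m-1}$. If the condition holds, every large $s$ gives an element of $\mathcal R$, with $\kappa=s^{-1}+O(s^{-3})$ and $d=s^{-1}+O(s^{-2})\ne0$. If it fails, two choices of a support point and an index give different rational functions of $s$. They agree at finitely many $s$, so $\mathcal R$ is finite.

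(ii) Let $(s,\kappa)\in\mathcal R$. A unit without peers gives $s\ne0$ and $\kappa=1/s$. The pair gives $\kappa=s/(s^2-A_{ij}A_{ji})$ with $A_{ij}A_{ji}\ne0$. These are incompatible.

(iii) The polynomial identity $\det(sI-A)_{-i,-i}=\kappa\det(sI-A)$ would extend from the open set to the whole linear space. If $s\ne0$, the zero matrix and a single weak symmetric link give the contradiction in (ii). If $s=0$, the two sides are homogeneous of different degrees, so $\det A_{-i,-i}$ vanishes identically. This fails when all off-diagonal entries equal one, because $N-1\ge2$.

(iv) By \eqref{eq:tilt} at $\eta_0$, the supports of the entries and row sums of $A$ are the same in all observationally equivalent structures. Under the first convention $c_1$ is the only nonzero value of an entry. Under the second it is the only nonzero value of a row sum.
\end{proof}

\subsection{Estimation and inference}

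Since $\varphi$ has compact support, $\psi_i$, $g_i$, and their first derivatives in $(\eta,y_B,X_B)$ are bounded by $Ch_i(\eta)$ on $\mathcal H$. In the next lemma, $\psi_i=\psi_i(\eta_0)$.

\begin{lemma}\label{lem:dep}
Under Assumptions~\ref{as:design}--\ref{as:tail}:
\begin{enumerate}[(i)]
\item the empirical law of the local data converges weakly to $P$ in probability, and $\PN g(\eta_0)=O_p(N^{-1/2})$;
\item $\sqrt N\,\PN\psi\Rightarrow\mathcal N(0,\Omega)$;
\item $N^{-1}\sum_{\ell_{ij}\le b_N}\psi_i\psi_j^\top\to_p\Omega$ if $b_N\to\infty$ and $b_N=o(\log N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar T=|A|\sum_{m\ge0}|\lambda_0A|^m$, with absolute values taken entrywise, and put
\[
 \pi_{ij}=1\{j\in B_i\}+\sum_{j'\in B_i}\bar T_{j'j}.
\]
The matrix $\pi$ has bounded row and column sums. After restriction to pairs with $\ell_{ij}>m$, these sums are at most $C\tau^m$. The operator norm of a matrix is at most the larger of its maximal absolute row and column sums. A ball of radius $m$ contains at most $\Delta^m$ units.

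For a function $F$ of $Z$, let $\delta_j(F)=\|F-\EE[F\mid Z_{-j}]\|_{L^2}$. Expanding in martingale differences and using Jensen's inequality gives
\begin{equation}\label{eq:cov}
 |\cov(F,F')|\le\sum_j\delta_j(F)\delta_j(F').
\end{equation}
Put $\bar h_i=\|h_i(\eta_0)\|_{L^{2+\nu}}$, so that $\sum_i\bar h_i^2\le CN$. For $j\notin B_i$, $z_j$ enters $\psi_i$ only through $y_{B_i}$, and \eqref{eq:rf} gives $\|\partial\psi_i/\partial z_j\|\le Ch_i(\eta_0)\pi_{ij}$. Every log-concave law satisfies a Poincar\'e inequality, $\var F\le C\,\EE\|\nabla F\|^2$ \citep{Bobkov1999}. Using this for $j\notin B_i$, and the bound $\|\psi_i\|\le Ch_i(\eta_0)$ for $j\in B_i$, we get
\begin{equation}\label{eq:infl}
 \delta_j(\psi_i)\le C\bar h_i\pi_{ij}.
\end{equation}

(i) The bound \eqref{eq:infl} also holds for $g_i(\eta_0)$. With $\bar h_i$ replaced by one, it holds for any bounded Lipschitz function of the local data. By \eqref{eq:cov}, the corresponding averages have variance $O(1/N)$. The mean of $g_i(\eta_0)$ is zero by \eqref{eq:means}. The local data are a continuous function of the independent pair $(\xi_i,Z_{B_i})$, so their average law converges to $P$.

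(ii) Each $\psi_i$ has mean zero by \eqref{eq:means}. Let $\psi_i^m=\EE[\psi_i\mid z_j:\ell_{ij}\le m]$. Applying \eqref{eq:cov} conditionally gives $\|\psi_i-\psi_i^m\|_{L^2}\le C\bar h_i\tau^m$. Hence
\[
 \delta_j(\psi_i-\psi_i^m)\le C\bar h_i\min(\pi_{ij},\tau^m).
\]
For every $m'$, the matrix with entries $\min(\pi_{ij},\tau^m)$ has row and column sums at most $\Delta^{m'}\tau^m+C\tau^{m'}$. By \eqref{eq:cov}, the variance of $\sqrt N\,\PN(\psi-\psi^m)$ therefore tends to zero as $m\to\infty$, uniformly in $N$.

Next let $\bar\psi_i=\psi_i^m1\{\|\psi_i^m\|\le R\}$. The $\psi_i^m$ have a dependency graph of degree at most $\Delta^{2m}$, so the variance of $\sqrt N\,\PN(\psi^m-\bar\psi)$ is at most $C\Delta^{2m}R^{-\nu}$. Fix $m$ and $R$. A joint cumulant of the $\bar\psi_i$ vanishes unless its indices are connected in the dependency graph. So, as in \citet{Janson1988}, the cumulants of order $p\ge3$ of $\sqrt N\,\PN\bar\psi$ are $O(N^{1-p/2})$. The centered sum is thus asymptotically normal along every subsequence on which its variance converges. Letting $R\to\infty$ and then $m\to\infty$ proves (ii).

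(iii) If $\ell_{ij}>b_N$, every unit is farther than $b_N/2$ from $i$ or from $j$. By \eqref{eq:cov} and \eqref{eq:infl}, the omitted covariances contribute $O(\tau^{b_N/2})$, so the mean tends to $\Omega$. Now take $m=\lfloor\epsilon\log N\rfloor$ and $R=N^\epsilon$. Replacing $\psi_i$ by $\bar\psi_i$ changes the statistic in $L^1$ by at most $C\Delta^{b_N}(\tau^m+R^{-\nu/2})$. After the replacement, each entry has variance at most $CR^4\Delta^{4b_N+2m}/N$. Since $\Delta^{b_N}=N^{o(1)}$, both bounds tend to zero for small $\epsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
\emph{Step 1: if $Ph(\eta)<\infty$ and $Pg(\eta)=0$, then $\eta=\eta_0$.} Given the local unobservables, write $t_B(\eta)=Mz+m$. The conditional mean of $h(\eta)$ is at least $\int\exp(-\|Mz+m\|^3)\,dz$, which is infinite if $M$ is singular. So $\eta$ is almost surely invertible. The last line of \eqref{eq:means} then gives the hypothesis of Lemma~\ref{lem:alg}(ii) for the unit $o$. Its row is nonzero with positive probability by Assumption~\ref{as:limit}(i). If $\eta=\eta(s,\kappa)$, then \eqref{eq:mobius} and $a^1_{oo}=0$ contradict Assumption~\ref{as:limit}(ii).

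\emph{Step 2: consistency of the pilot.} Suppose that laws $Q_m\Rightarrow P$ and points $\eta_m\to\eta$ in $\mathcal H$ satisfy $Q_mh(\eta_m)^2\le R$ and $Q_mg(\eta_m)\to0$. The functions $g$ and $h$ are jointly continuous in the data and the parameter, and $|g|\le Ch$. Uniform integrability gives $Ph(\eta)<\infty$ and $Pg(\eta)=0$, so $\eta=\eta_0$. By compactness, for every $R$ and $\epsilon>0$ there are a weak neighborhood of $P$ and an $\epsilon'>0$ with the following property. If $Q$ is in the neighborhood, $\eta\in\mathcal H$, $Qh(\eta)^2\le R$, and $|Qg(\eta)|\le\epsilon'$, then $\|\eta-\eta_0\|<\epsilon$.

By Lemma~\ref{lem:dep}(i) and Assumption~\ref{as:tail}, the pilot criterion is $O_p(N^{-1/4})$ at $\eta_0$, and hence at $\tilde\eta$. So $\PN h(\tilde\eta)^2=O_p(1)$ and $\PN g(\tilde\eta)=o_p(1)$. Taking $Q=\PN$ gives $\tilde\eta\to_p\eta_0$.

\emph{Step 3: $\Psi$ is nonsingular.} Assumption~\ref{as:tail} and weak convergence make $\sup_Uh$ integrable under $P$. Values of $\eta$ near $\eta_0$ are uniformly invertible. We may therefore compute $\Psi$ by differentiating the expectation of \eqref{eq:means}.

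Perturb $\eta_0$ in a direction $\dot\eta=(\dot\beta,\dot\lambda,\dot\gamma)$. Let $\dot\beta_l$ be entry $l$ of $\dot\beta$, and let $X_l$ be column $l$ of $X_B$. Then $\dot r=-X_B\dot\beta$ and $\dot w=\sum_{l\ge2}\dot\gamma_lX_l+\dot\lambda r-\lambda_0X_B\dot\beta$. Up to terms that do not vary with $Z_B$, $r=A_*w$ and $X_1=(I-\lambda_0A_*)w-\sum_{l\ge2}\gamma_{0l}X_l$. Substituting into $\dot r-A_*\dot w=\dot a^1w+\sum_{l\ge2}\dot a^lX_l$ gives
\begin{align*}
 \dot a^1&=-\dot\lambda A_*^2-\dot\beta_1(I-\lambda_0A_*)^2,\\
 \dot a^l&=-\dot\gamma_lA_*-(\dot\beta_l-\gamma_{0l}\dot\beta_1)(I-\lambda_0A_*),\qquad l\ge2 .
\end{align*}
With $\omega=(A_*^2)_{oo}$, we have $\dot a^1_{oo}=-\dot\beta_1-(\dot\lambda+\lambda_0^2\dot\beta_1)\omega$.

Suppose $\Psi\dot\eta=0$. The derivative of $J$ does not contribute, because the factors multiplying it in \eqref{eq:means} vanish at $\eta_0$. Moments $1$ and $k+1$ give $\EE[J\dot a^1_{oo}]=\EE[J\omega\dot a^1_{oo}]=0$, so $\EE[J(\dot a^1_{oo})^2]=0$. Since $\omega$ is not constant, $\dot\beta_1=\dot\lambda=0$. For $l\ge2$, moment $l$ then gives $\dot\beta_l=0$. Moment $k+l$ gives $\dot\gamma_l\,\EE[J\sum_j(A_*)_{oj}^2]=0$, so $\dot\gamma_l=0$.

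\emph{Step 4: expansion.} Lemma~\ref{lem:dep}(i), joint continuity, and the envelope $\sup_Uh$ give $\sup_U\|\PN\partial_\eta\psi-P\partial_\eta\psi\|\to_p0$, with a continuous limit. Also $\PN\psi(\eta_0)=O_p(N^{-1/2})$. With probability tending to one, $\eta\mapsto\eta-\Psi^{-1}\PN\psi(\eta)$ is therefore a contraction of a fixed small ball around $\eta_0$ into itself. So $\PN\psi$ has exactly one zero in that ball, at distance $O_p(N^{-1/2})$ from $\eta_0$. By Step 2 this zero is $\hat\eta$ with probability tending to one. A Taylor expansion and Lemma~\ref{lem:dep}(ii) finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hac}]
With probability tending to one,
\[
 \PN\|\psi(\hat\eta)-\psi(\eta_0)\|^2\le C\|\hat\eta-\eta_0\|^2\,\PN\sup_Uh^2=O_p(1/N).
\]
So $\hat\Omega$ differs from the statistic in Lemma~\ref{lem:dep}(iii) by $O_p(\Delta^{b_N}N^{-1/2})=o_p(1)$. Step 4 above gives $\hat\Psi\to_p\Psi$.

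By \eqref{eq:perm}, the conditional means of \eqref{eq:scale} at the truth are $J\sum_jA_{ij}(A_{ij}-c_1)$ and $J(\sum_jA_{ij})(\sum_jA_{ij}-c_1)$. Each is zero under its convention. The limiting derivative in $c_1$ is $-\EE[J\sum_j(A_*)_{oj}]$. It is nonzero, because the entries of row $o$ share the sign of $c_1$ and do not all vanish almost surely. The enlarged Jacobian is thus block triangular and nonsingular. The new moment obeys the same envelope, so the preceding arguments and the delta method apply.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Fix $i$. Put $t=t_B(\eta_0)$ and $b=\|e^{(i)}\|_1+\|v_B\|_1$, and let $U$ have small radius $\epsilon$. By \eqref{eq:local}, $\|(y_B,X_B)\|\le C(\|t\|+b)$. Hence $\|t_B(\eta)\|\ge\|t\|/2-C\epsilon b$ on $U$. Moreover $Z_B=z(t)$, where $\|z(t)-z^\circ\|\le C\|t\|$ and
\[
 z^\circ_j=-\Gamma_j^{-1}(\lambda_0e^{(i)}_j\iota_1+v_j),\qquad j\in B .
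\]
Changing variables gives
\begin{equation}\label{eq:tailint}
 \EE\Bigl[\sup_Uh_i^{2+\nu}\Bigm|\xi_i\Bigr]
 \le C\int(1+\|t\|+b)^{12}\exp\{-(\|t\|/2-C\epsilon b)_+^3\}\,f_B(z(t))^{-1-\nu}\,dt .
\end{equation}
Split the integral at $\|t\|=4C\epsilon b$. For the Laplace density this bounds it by $C_\epsilon\exp\{(1+\nu)\|z^\circ\|_1+C\epsilon b\}$, where $C$ does not depend on $\epsilon$.

By \eqref{eq:local} and $|K|\le\bar T_{BB'}$, the exponent is at most
\[
 C\sum_j\pi_{ij}(|e_j|+\|v_j\|)+\sum_{j\in B'}\theta_j\|z_j\|_1,\qquad
 \theta_j=\{(1+\nu)\chi|\lambda_0|+C\epsilon\}\sum_{j'\in B}|K_{j'j}| .
\]
If the neighborhoods partition the units, $K=0$. In general, put $Q=|\lambda_0A|$. Then $\mathbf 1^\top Q_{BB'}\le\tau\mathbf 1^\top-\mathbf 1^\top Q_{B'B'}$, so
\[
 \mathbf 1^\top|\lambda_0K|\le(\tau\mathbf 1^\top-\mathbf 1^\top Q_{B'B'})\sum_{m\ge0}Q_{B'B'}^m\le\tau\mathbf 1^\top .
\]
If $\chi\tau<1$, the $\theta_j$ are therefore bounded away from one for small $\nu$ and $\epsilon$, and $\sum_j\theta_j\le C$. The exponential of the second sum has mean $\prod_j(1-\theta_j)^{-k}\le C$. The row sums of $\pi$ lie in $[1,C]$. By Jensen's inequality, the exponential of the first sum is then at most $\sum_j\pi_{ij}\exp\{C(|e_j|+\|v_j\|)\}$. Its average over $i$ is bounded, because the column sums of $\pi$ are.
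\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Identification follows from Corollary~\ref{cor:id}(iii). We use two standard facts.

First, scores of observed data are conditional expectations of complete-data scores \citep[Section~25.5]{vdV1998}. The nuisance tangent space is thus the closure of the functions $\EE[b(A,e)\mid y,X]$ with $b$ bounded and centered. A centered $\psi(y,X)\in L^2$ is orthogonal to it exactly when
\begin{equation}\label{eq:orth}
 \EE[\psi\mid A,e]=0\quad\text{almost surely}.
\end{equation}
The score for $\eta$ is $\EE[\dot\ell\mid y,X]$, where $\dot\ell$ is the score of the Gaussian law of $(y,X)$ given $A$.

Second, suppose $\psi\in L^2(\mathcal N(0,\Sigma_0))$. By Cauchy--Schwarz, $\psi$ is integrable under $\mathcal N(0,\Sigma)$ whenever $0\prec\Sigma\prec2\Sigma_0$. Up to a normalizing factor, the integral is a Laplace transform in $\Sigma^{-1}$. It is therefore real analytic on that set and may be differentiated under the integral sign.

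\medskip\noindent\emph{Part (i).} Take the groups as neighborhoods, so that $z^\circ=-\lambda_0e$ and $b=\|e\|_1$ in \eqref{eq:tailint}. Use $\|z(t)\|^2\le(1+\nu)\|z^\circ\|^2+C_\nu\|t\|^2$ and split the integral as before. For the Gaussian density it is at most
\[
 C_{\nu,\epsilon}\exp\bigl\{\tfrac12(1+\nu)^2\lambda_0^2\|e\|^2+C_\nu\epsilon^2\|e\|^2\bigr\}.
\]
If $\sigma<1$, this has finite mean for small $\nu$ and then small $\epsilon$. The strong law across groups gives Assumption~\ref{as:tail} and the limits in Assumption~\ref{as:limit}. Assumption~\ref{as:limit}(i) holds because $A$ has a density, and Assumption~\ref{as:limit}(ii) follows from the polynomial argument for Corollary~\ref{cor:id}(iii).

Let $\psi(\eta)$ be the sum of $\psi_i(\eta)$ over a group. Then $\psi(\eta_0)$ is in $L^2$ and satisfies \eqref{eq:orth}. By \eqref{eq:means}, $\EE_\eta[\psi(\eta')\mid A]$ is smooth in $(\eta,\eta')$ near $(\eta_0,\eta_0)$ and vanishes when $\eta=\eta'$. Differentiating and averaging over $A$ gives $\EE[\psi(\eta_0)\dot\ell^\top]=-n\Psi$, which is nonsingular. By \eqref{eq:orth} this matrix is also the covariance of $\psi(\eta_0)$ with the efficient score. So the efficient information is nonsingular.

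\medskip\noindent\emph{Part (ii).} It suffices to show that every $\psi\in L^2$ satisfying \eqref{eq:orth} has $\EE[\psi\dot\ell]=0$. Since $\lambda_0\ne0$, we may take the data to be $(u,X)$ with $u=\lambda_0r(\eta_0)$. By \eqref{eq:rf}, $u=(S-I)X+\lambda_0Se$. Put
\[
 \Sigma(M,W)=\begin{pmatrix}W&M\\M^\top&I\end{pmatrix},\qquad
 \Phi(M,W)=\int\psi\,d\mathcal N(0,\Sigma(M,W)).
\]
Given $A$, the data have covariance $\Sigma_A=\Sigma(M_A,W_A)$, where $M_A=S-I$ and $W_A=M_AM_A^\top+\sigma^2SS^\top$. A change in $\eta$ moves $(M,W)$ smoothly. It is therefore enough to prove that
\begin{equation}\label{eq:goal}
 \nabla\Phi(M_A,W_A)=0\qquad\text{for all }A\in\mathcal A .
\end{equation}

\emph{Step 1: the domain and zeros of $\Phi$.} For almost every $A$, $\psi\in L^2(\mathcal N(0,\Sigma_A))$. Such $A$ are dense in $\mathcal A$, so $\Phi$ is analytic on the open set
\[
 \mathcal O=\{(M,W):\ 0\prec\Sigma(M,W)\prec2\Sigma_A\text{ for some $A$ in the closure of }\mathcal A\}.
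\]
Taking $A=0$ shows that
\begin{equation}\label{eq:ball}
 (M,\sigma^2I)\in\mathcal O\quad\text{whenever }\|M\|_{\rm op}<\sigma .
\end{equation}
If $(M_A,W)\in\mathcal O$, then $\mathcal N(0,\Sigma(M_A,W))$ is the law of the data given $A$ under some other nondegenerate Gaussian law for $e$. By \eqref{eq:orth}, Fubini's theorem, and continuity, $\Phi(M_A,W)=0$ for all such pairs with $A\in\mathcal A$. By analyticity,
\begin{equation}\label{eq:zero}
 \Phi(Q^{-1}-I,W)=0\quad\text{for all $W$ near $\sigma^2I$ and all $Q$ near $I$ with unit diagonal}.
\end{equation}

\emph{Step 2: a system of differential equations.} Fix $W$ near $\sigma^2I$, and let $F(S)=\Phi(S-I,W)$, where $S$ is now a free matrix. The derivative of the Gaussian density in $M_{ij}$ equals its mixed derivative in $(u_i,X_j)$ \citep{Plackett1954}. Hence $F$ satisfies the equations of \citet{John1938},
\begin{equation}\label{eq:john}
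 \partial_{ij}\partial_{lm}F=\partial_{im}\partial_{lj}F .
\end{equation}
Equivalently, $F''[ab^\top,pq^\top]$ is symmetric in the vectors $b$ and $q$. The function $H(Q)=F(Q^{-1})/\det Q$ has the same property. Indeed, with $S=Q^{-1}$ and $F$ and its derivatives evaluated at $S$,
\begin{align*}
 \det Q\cdot H''[ab^\top,pq^\top]
 ={}&\{(b^\top Sa)(q^\top Sp)+(q^\top Sa)(b^\top Sp)\}F+F''[Sab^\top S,Spq^\top S]\\
 &+(b^\top Sa)F'[Spq^\top S]+(q^\top Sa)F'[Spb^\top S]\\
 &+(q^\top Sp)F'[Sab^\top S]+(b^\top Sp)F'[Saq^\top S],
\end{align*}
and each line is symmetric in $b$ and $q$.

Fix $j$. Since $n\ge3$, we can choose $l$ and $m$ with $j,l,m$ distinct. By \eqref{eq:zero}, $H$ and all its derivatives in off-diagonal entries vanish at unit-diagonal matrices near $I$. At these matrices, \eqref{eq:john} for $H$ gives
\begin{equation}\label{eq:flat}
 \partial_{lm}\partial_{jj}H=\partial_{lj}\partial_{jm}H=0,\qquad
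 \partial_{ml}\partial_{jj}H=\partial_{mj}\partial_{jl}H=0 .
\end{equation}

\emph{Step 3: continuation to infinity.} For a small zero-diagonal matrix $E$ and $\theta\in\RR$, put
\[
 Q_\theta^0=I+\theta(\iota_l\iota_m^\top-\iota_m\iota_l^\top),\qquad Q_\theta=Q_\theta^0+E .
\]
The matrix $Q_\theta^0$ is normal, with eigenvalues $1$ and $1\pm\theta\sqrt{-1}$. So $(Q_\theta^0)^{-1}$ and $(Q_\theta^0)^{-1}-I$ have operator norm at most one. Because $\sigma>1$, for small $E$ we have
\[
 \|Q_\theta^{-1}-I\|_{\rm op}\le(1+\sigma)/2<\sigma\qquad\text{for every }\theta\in\RR .
\]
By \eqref{eq:ball} and compactness, for $W$ near $\sigma^2I$ the function $F$ is analytic on a neighborhood of the compact set $\{\|S-I\|_{\rm op}\le(1+\sigma)/2\}$. Thus $\theta\mapsto\partial_{jj}H(Q_\theta)$ is analytic on $\RR$. By \eqref{eq:flat} it is constant near zero, and hence constant on $\RR$. On the other hand, with $S=Q_\theta^{-1}$,
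\[
 \partial_{jj}H(Q_\theta)=-\frac{S_{jj}F(S)+F'(S)[S\iota_j\iota_j^\top S]}
 {(1+\theta^2)\det\{I+(Q_\theta^0)^{-1}E\}} .
\]
The numerator is bounded and the determinant is bounded away from zero. Letting $\theta\to\infty$ shows that the constant is zero, so $\partial_{jj}H(I+E)=0$.

As $j$ was arbitrary, $H$ and its whole gradient vanish at unit-diagonal matrices near $I$. So $F'$ vanishes at their inverses. The derivative of $\Phi$ in $W$ vanishes there by \eqref{eq:zero}. This proves \eqref{eq:goal} for $A\in\mathcal A$ near zero. The left side of \eqref{eq:goal} is analytic in $A$ on the connected set $\mathcal A$, so it vanishes throughout.
\end{proof}

\end{document}
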